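# Streaming Algorithms for Tensor Products Might as Well Be Tensorized Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Tensorized Random Projection summarizes $x^1\otimes\cdots\otimes x^q$ by products $\prod_j\langle u^{i,j},x^j\rangle$, and so never has to store a factor $x^j\in\mathbb R^n$. We prove that this design is universal. Suppose an arbitrary $s$-bit algorithm solves any problem about a sum of tensor products, on streams of length $n^{O(q)}$ in which the factors of each product arrive in any order. Then the problem is also solved by an oblivious sketch $C(T_1\otimes\cdots\otimes T_q)$, in which each of $C,T_1,\dots,T_q$ has at most $s+1$ rows and entries in $\{-1,0,1\}$. We give versions for factors in a fixed order and for the polynomial kernel.

As an application, we determine the space needed to estimate the $\ell_p$ norm of such a sum. For constant $q\ge2$ and $0<p<2$ it is $(\log n)^{q\pm o(1)}$ bits, whereas $O(\log n)$ bits suffice for $p=2$. For $q=\lceil\log_2 n\rceil$ the gap becomes $n^{\Omega(1)}$ against $\mathrm{polylog}(n)$. The lower bounds hold for all algorithms.

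## 1 Introduction

Many large vectors are given implicitly, as sums of tensor products
$$X=\sum_t x_t^1\otimes\cdots\otimes x_t^q,\qquad x_t^j\in\mathbb R^n .$$
Matrix products, moment tensors and sums of polynomial kernel features all have this form. One would like to summarize $X$ while reading the factors once, using far less memory than a single factor occupies.

A general linear sketch cannot do this. Even the trace of $x^1\otimes x^2$ needs $\Omega(n)$ bits to compute exactly. The standard remedy is to compress each factor separately and then combine the results, which gives a sketch
$$S=C\,(T_1\otimes\cdots\otimes T_q).\tag{1}$$
The Tensorized Random Projection of Kar and Karnick [11], analyzed tightly by Meister, Sarlos and Woodruff [14], has this form. So do TensorSketch [16], the recursive sketch of Ahle et al. [1], and the sketches used for independence testing [4, 7, 13].

The lower bounds in this line of work assume a design in advance. The bound $\Omega(\epsilon^{-1}\log^q(1/\delta))$ of [14] concerns one distribution and one estimator. The $\ell_1$ bound of Li, Woodruff and Yasuda [13] assumes that the estimator is the $\ell_1$ norm of the sketch. The bounds of Meyer, Swartworth and Woodruff [15] assume well-conditioned rank-one measurements. This leaves a basic question. Is (1) only a convenient construction, or does every small-space algorithm reduce to it?

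### 1.1 Our Contributions

#### 1.1.1 Universality of Tensorized Sketches

Theorem 2.1 shows that the form (1) is universal. It applies to any task whose valid answers depend only on $X$, including estimation and search problems. An $s$-bit algorithm that accepts the factors in any order yields matrices $C,T_1,\dots,T_q$ with at most $s+1$ rows each, whatever $n$ and $q$ are. If the algorithm only accepts the order $1,\dots,q$, then $(s+1)^q$ rows suffice for each $T_i$.

The entries lie in $\{-1,0,1\}$, and any such vector is the average of two sign vectors. For constant $q$, every algorithm can therefore be replaced by $\mathrm{poly}(s)$ measurements $\prod_j\langle u^{i,j},x^j\rangle$ with $u^{i,j}\in\{-1,1\}^n$. These are the measurements of [11, 14]. Only the joint distribution of the signs and the decoder depend on the problem.

The closest earlier results concern updates to single coordinates. Ganguly [5] and Li, Nguyen and Woodruff [12] reduced turnstile algorithms to linear sketches, using extremely long streams. Hosseini, Lovett and Yaroslavtsev [6] gave a Fourier-analytic reduction for modular updates, and Jiang, Liu and Yu [8] treated integer streams of polynomial length. Kallaugher and Price [9] showed that such reductions can fail on restricted streams. These reductions produce general linear sketches, with no guarantee that they can be evaluated on a tensor product in small space.

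We follow [6] in conditioning on the states of the algorithm during a random prefix and studying the large Fourier coefficients of the prefix sum. The new step is to find one state from which the algorithm predicts a generating set of the corresponding characters almost exactly. The $s$ bits that it holds in the middle of an update must then determine how these characters act on the current factor. A packing argument turns those bits into the matrix $T_i$.

#### 1.1.2 Tight Bounds for $\ell_p$ Norms

Under coordinate updates, every $\ell_p$ norm with $0<p\le2$ can be estimated to constant accuracy in logarithmic space [10]. Under tensor product updates, $\ell_2$ needs only $O(\log n)$ bits for constant $q$ [4, 7], and $\mathrm{poly}(q,\log n)$ bits in general [1]. For $\ell_1$, the sketch of [13] uses $2^{O(q^2)}(q\log n)^{O(q)}$ bits.

In Section 3 we show that exponential growth in $q$ is necessary for every $p\in(0,2)$, and we find the exact exponent: the space is $(\log n)^{q\pm o(1)}$ for constant $q$. The lower bound is a tradeoff with the approximation factor. In particular, for general matrices under rank-one updates, the $O(\log n)$ distortion of the product sketch of Indyk and McGregor [7] is optimal in logarithmic space, up to a factor $\log\log n$.

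#### 1.1.3 Polynomial Kernels

In Section 4 we treat streams that contain only kernel features $\pm x^{\otimes q}$. Any $s$-bit algorithm might as well first map every point to $s$ dimensions by one matrix, and then apply the kernel.

### 1.2 Preliminaries

Throughout, $n,q\ge2$, $s\ge1$ and $N=n^q$. A vector or matrix is *ternary* if its entries lie in $\{-1,0,1\}$. We write $\mathbb T=\mathbb R/\mathbb Z$ and $\mathrm e(t)=\exp(2\pi it)$. The distance from $t$ to the nearest integer is $\|t\|_{\mathbb T}$, and
$$8\|t\|_{\mathbb T}^2\le1-\cos2\pi t\le2\pi^2\|t\|_{\mathbb T}^2.\tag{2}$$
Distances on $\mathbb T^r$ are Euclidean, and TV is total variation distance. A *seminorm* on $\mathbb Z^d$ is a nonnegative, even, subadditive function that vanishes at $0$.

**Definition 1.1 (Streams).** An *update* consists of vectors $x^1,\dots,x^q\in\mathbb Z^n$ and adds their tensor product to $X$, which is initially zero. The factors arrive one at a time, labeled by their modes. In the *unordered* model they arrive in any order, and in the *ordered* model in the order $1,\dots,q$. A stream is *$L$-bounded* if it has at most $L$ updates and all entries of its factors are at most $L$ in absolute value.

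**Definition 1.2 (Algorithms).** An *$s$-bit algorithm* is a distribution over deterministic programs that have at most $2^s$ states after each factor. Transitions and outputs may depend on the position in the stream.

Thus randomness is free, as is all computation done while reading one factor. A *problem* assigns a set of valid answers to each input $X$. An algorithm has error $\delta$ if it gives a valid answer with probability at least $1-\delta$ on every allowed stream.

## 2 Main Theorem and its Proof

We construct an unstructured sketch in Section 2.1, factor it in Section 2.2, and finish the proof in Section 2.3.

**Theorem 2.1.** *There is an absolute constant $C_0$ with the following property. Let $U\ge N$ and $0<\eta<1$, and consider a problem on tensors $X\in\mathbb Z^N$ with $\|X\|_1\le U$. Suppose an $s$-bit algorithm solves it with error $\delta$ on $(U/\eta)^{C_0}$-bounded streams. Put $k=s+1$ in the unordered model and $k=(s+1)^q$ in the ordered model.*

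*Then there is a joint distribution over ternary matrices $T_1,\dots,T_q$ with at most $k$ rows, a ternary matrix $C$ with at most $s+1$ rows, and a decoder, such that for every input $X$ the decoder obtains a valid answer from $C(T_1\otimes\cdots\otimes T_q)X$ with probability at least $1-\delta-\eta$.*

Conversely, such a sketch can be maintained on $L$-bounded streams in $O(kq\log(nL))$ bits. In the unordered model, space and sketch size therefore agree up to a factor $O(q\log(nL))$. The sketch is also mergeable, and its factors can be processed by $q$ separate parties, even if the original algorithm had neither property.

### 2.1 Initial Sketch from the Fourier Spectrum

Fix one deterministic program. Feed it $K$ independent, identically distributed *rounds*, each a random sequence of updates of a fixed length. Let $u_t\in\mathbb Z^N$ be the sum of round $t$, and let $W=\sum_tu_t$. To present an input $X$, append a *closing sequence* that has sum $X-W$ and depends only on $X-W$.

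Let $z=(z_0,\dots,z_K)$ list the states at the round boundaries. Its distribution does not depend on $X$. Given $z$, the output is a function of $X-W$, and we write $\mathrm{Out}(X)$ for its conditional law. Choose an integer $Q\ge2$ such that reduction modulo $Q$ is injective on the possible values of $X-W$, over all inputs $X$. Put $R=\log_2(Q^N/\eta)$.

**Lemma 2.2.** *With probability at least $1-\eta$ over $z$, there is a homomorphism $\Phi:\mathbb Z^N\to\mathbb T^r$ with $r\le R$ such that the following hold, where $\|Z\|_\Phi=\mathrm{dist}(\Phi(Z),0)$.*

*(a) For all inputs $X,X'$,*
$$\mathrm{TV}(\mathrm{Out}(X),\mathrm{Out}(X'))\le\eta+O(\sqrt R)\,\|X-X'\|_\Phi .$$

*(b) There are a round $t$ and a map $\varphi$ from states to $\mathbb T^r$ with this property. If the program starts round $t$ in state $z_{t-1}$, reads a fresh round with sum $u$, and ends in state $z'$, then*
$$\mathbf E\,\mathrm{dist}(\Phi(u),\varphi(z'))^2\le R^2/K .$$

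*Proof.* Let $\theta$ range over the group $(Q^{-1}\mathbb Z/\mathbb Z)^N$, and define
$$c_t(\theta)=\mathbf E[\mathrm e(\theta\cdot u_t)\mid z_{t-1},z_t],\qquad d_t(\theta)=1-\mathbf E\big[|c_t(\theta)|\,\big|\,z_{t-1}\big].$$
Given $z$, the rounds are independent. So the conditional law $F$ of $W \bmod Q$ has Fourier transform $\widehat F(\theta)=\prod_tc_t(\theta)$.

The states form a Markov chain, and $(1-d)\exp(d)\le1$. Taking conditional expectations one round at a time gives
$$\mathbf E_z\Big[|\widehat F(\theta)|\exp\Big(\sum_td_t(\theta)\Big)\Big]\le1 .$$
By Markov's inequality and a union bound, with probability at least $1-\eta$ the bracket is at most $Q^N/\eta$ for every $\theta$. Fix such a $z$, and let
$$\mathrm{Spec}=\{\theta:|\widehat F(\theta)|\ge\eta Q^{-N}\}.$$
Every $\theta\in\mathrm{Spec}$ satisfies $\sum_td_t(\theta)\le2R$.

Choose a maximal set $\theta_1,\dots,\theta_r\in\mathrm{Spec}$ with no nontrivial ternary combination equal to zero. Its subset sums are distinct, so $r\le R$. By maximality, every element of $\mathrm{Spec}$ is a ternary combination of the $\theta_l$. Put $\Phi(Z)=(\theta_l\cdot Z)_{l\le r}$.

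For (b), averaging gives a round $t$ with $\sum_ld_t(\theta_l)\le2R^2/K$. Let $2\pi\varphi_l(z')$ be the argument of $\mathbf E[\mathrm e(\theta_l\cdot u)\mid z']$, chosen arbitrarily if this mean is zero. Then
$$\mathbf E\big[1-\cos2\pi(\theta_l\cdot u-\varphi_l(z'))\big]=d_t(\theta_l),$$
and (b) follows from (2).

For (a), let $Z=X-X'$ and take any $\lambda>\sqrt R\,\|Z\|_\Phi$. We may assume $\lambda\le1/4$. Every $\theta\in\mathrm{Spec}$ has $\|\theta\cdot Z\|_{\mathbb T}\le\lambda$. Take the sequence $g$ from Lemma A.1, and define on $\mathbb Z_Q^N$
$$E=F-F(\cdot-Z)-\sum_{j\in\mathbb Z}g(j)F(\cdot-jZ).$$
The transform $\widehat E$ vanishes on $\mathrm{Spec}$ and is at most $2\eta Q^{-N}$ in modulus elsewhere. Fourier inversion gives $\|E\|_1\le2\eta$. Hence
$$\|F-F(\cdot-Z)\|_1\le2\eta+\|g\|_1\le2\eta+O(\lambda).$$
By the choice of $Q$, the left side is twice the conditional TV distance between $X-W$ and $X'-W$. This proves (a). ∎

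### 2.2 Factoring Our Sketch

We now specify the rounds. A *fiber in mode $i$* is obtained by fixing all indices except the $i$-th. Put $H=4U$. A round chooses uniformly among the following $1+qn^{q-1}\le N^2$ patterns.

- **Dense pattern.** Draw $v$ uniformly from $\{0,\dots,H-1\}^N$, and present $v_ae_a$ for each $a\in[n]^q$ in a fixed order.
- **One pattern for each fiber.** Draw $v$ uniformly from $\{0,\dots,H-1\}^n$, and present $e_c\otimes v\otimes e_d$, where $c\in[n]^{i-1}$ and $d\in[n]^{q-i}$ specify the fiber. In the unordered model, $v$ arrives first. Then present $N-1$ zero updates.

The closing sequence presents the $N$ entries of $X-W$ one at a time. We may take $Q=2KH$.

Put $\kappa=8NR/\sqrt K$. Since $R=O(N\log(KU/\eta))$, taking $K$ to be a large enough absolute power of $U/\eta$ ensures
$$\kappa\le\big(\eta/(UR)\big)^{20}.\tag{3}$$
All these streams are $(U/\eta)^{O(1)}$-bounded.

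Fix $z$ and $\Phi$ as in Lemma 2.2. Define seminorms on $\mathbb Z^n$ by
$$\|v\|_{(i,c)}=\max_d\|e_c\otimes v\otimes e_d\|_\Phi,\qquad \|v\|_{(i)}=\max_c\|v\|_{(i,c)} .$$

**Lemma 2.3.** *For each seminorm below, the integer vectors of $\ell_1$ norm at most $U$ can be partitioned into at most $2^{s+1}$ classes of diameter at most $\kappa$:*

- *$\|\cdot\|_\Phi$, in either model;*
- *each $\|\cdot\|_{(i)}$, in the unordered model;*
- *each $\|\cdot\|_{(i,c)}$, in the ordered model.*

*Proof.* Each seminorm is a maximum over a family of patterns. Start the program as in Lemma 2.2(b). Within the family, the state reached just after reading $v$ depends only on $v$. Call it the state of $v$. The final state $z'$ is determined by the state of $v$ and the pattern.

Call $v$ *good* if it lies in the sampling box and $\mathrm{dist}(\Phi(u),\varphi(z'))\le\kappa/4$ for every pattern in the family. The expected squared distances, summed over all patterns, total at most $N^2R^2/K=\kappa^2/64$. So at least $3/4$ of the box is good. Two good vectors with the same state are within $\kappa/2$ in the seminorm.

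Let $w_1,\dots,w_m$ have $\ell_1$ norm at most $U$ and pairwise distances greater than $\kappa/2$. For uniform $v$, each $v+w_j$ is good with probability at least $3/4-U/H=1/2$. So for some $v$, at least $m/2$ of these vectors are good. Their states are distinct, and hence $m\le2^{s+1}$. Take a maximal such family and assign every vector to a nearest member. ∎

The next lemma is the standard argument with maximal dissociated sets, in an approximate form.

**Lemma 2.4.** *Suppose $\{0,1\}^I$ has a partition into at most $2^m$ classes of diameter at most $\beta$ in a seminorm $\|\cdot\|$. Then there is a ternary $I\times I$ matrix $P$ with at most $m$ nonzero rows such that $\|Pe_b-e_b\|\le\beta$ for all $b\in I$.*

*Proof.* Let $B\subseteq I$ be maximal such that every nonzero ternary vector supported on $B$ has seminorm greater than $\beta$. Distinct subsets of $B$ lie in distinct classes, so $|B|\le m$. For $b\in B$, set $Pe_b=e_b$. For $b\notin B$, maximality gives a ternary $w$ supported on $B\cup\{b\}$ with $w_b=-1$ and $\|w\|\le\beta$. Set $Pe_b=e_b+w$. ∎

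**Lemma 2.5.** *For every mode $i$ and every $I\subseteq[n]$, there is a ternary $I\times I$ matrix $P$ with at most $k$ nonzero rows such that $\|Pe_b-e_b\|_{(i)}\le2N^2\kappa$ for all $b\in I$.*

*Proof.* In the unordered model this follows from Lemmas 2.3 and 2.4.

In the ordered model, we first construct sets $D_i\subseteq[n]^i$ with $|D_i|\le(s+1)^i$. We also construct, for each $c\in[n]^i$, a ternary vector $g_c$ supported on $D_i$ such that for every suffix $d$,
$$\|(g_c-e_c)\otimes e_d\|_\Phi\le\kappa\sum_{j=0}^{i-1}n^j\le N\kappa.\tag{4}$$
The case $i=0$ is trivial. For the inductive step, let $P_{c'}$ be the matrix given by Lemmas 2.3 and 2.4 for $\|\cdot\|_{(i,c')}$. For $c\in[n]^{i-1}$ and $b\in[n]$, set
$$g_{(c,b)}=\sum_{c'\in D_{i-1}}g_c(c')\;e_{c'}\otimes P_{c'}e_b .$$
These vectors are ternary, and they are supported on a common set of at most $(s+1)|D_{i-1}|$ prefixes. The error in (4) grows by at most $n^{i-1}\kappa$, as required.

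By (4), every ternary $v\in\mathbb Z^n$ satisfies
$$\|v\|_{(i)}\le nN\kappa+N\max_{c'\in D_{i-1}}\|v\|_{(i,c')} .$$
Take the common refinement of the partitions of $\{0,1\}^I$ given by Lemma 2.3 for $c'\in D_{i-1}$. It has at most $2^{(s+1)^i}$ classes, each of $\|\cdot\|_{(i)}$-diameter at most $2N^2\kappa$. Now apply Lemma 2.4. ∎

### 2.3 Proof of Theorem 2.1

*Proof.* Draw the program and the states $z$. If the event of Lemma 2.2 fails, use the zero sketch. Otherwise, let $P_1,\dots,P_q$ come from Lemma 2.5 with $I=[n]$, and let $P_0$ come from Lemmas 2.3 and 2.4 for $\|\cdot\|_\Phi$. Put $P=P_1\otimes\cdots\otimes P_q$.

The columns of each $P_i$ with $i\ge1$ have $\ell_1$ norm at most $n$. Replacing one factor at a time gives, for every $a\in[n]^q$,
$$\|Pe_a-e_a\|_\Phi\le2N^2\kappa\sum_{i=1}^qn^{i-1}\le2N^3\kappa .$$
Also $\|P_0Pe_a-Pe_a\|_\Phi\le N\kappa$. Hence, for all $Z\in\mathbb Z^N$,
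$$\|P_0PZ-Z\|_\Phi\le3N^3\kappa\|Z\|_1.\tag{5}$$

Let $T_i$ consist of the nonzero rows of $P_i$. Let $C$ consist of the nonzero rows of $P_0$, restricted to the columns indexed by the rows of $T_1\otimes\cdots\otimes T_q$. Then $SX=C(T_1\otimes\cdots\otimes T_q)X$ determines $P_0PX$.

The decoder finds any integer tensor $X'$ with $\|X'\|_1\le U$ and $SX'=SX$, and returns a sample from $\mathrm{Out}(X')$. By (5), $\|X-X'\|_\Phi\le6N^3U\kappa$. By (3) and Lemma 2.2(a), the answer is within $O(\eta)$ of $\mathrm{Out}(X)$ in total variation.

Averaged over the program and $z$, $\mathrm{Out}(X)$ is the output law of the algorithm on a random allowed stream with sum $X$. So the decoder has error at most $\delta+O(\eta)$. Rescaling $\eta$ completes the proof. ∎

## 3 Lower Bound for $\ell_p$ Estimation

The structure found in Section 2 lets us prove lower bounds against all algorithms by studying factored sketches. The following theorem is proved in Appendix B.

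**Theorem 3.1.** *For each $0<p<2$ there are constants $c_p,C_p>0$ with the following property. Let $D\ge1$. Suppose that on every $N^{C_p}$-bounded stream, an $s$-bit algorithm returns a value in $[\|X\|_p^p,\,D\|X\|_p^p]$ with probability at least $2/3$. Let $k$ be as in Theorem 2.1. Then for every integer $\Lambda\ge2$ with $(qk\Lambda)^{C_p\Lambda}\le n$,*
$$sD\ge c_p(\Lambda/4)^{q-1}\log n .$$

For constant $q$, either $s>\log^qn$ or we may take $\Lambda=\Theta(\log n/\log\log n)$. So in both models
$$sD=\Omega\!\left(\frac{\log^qn}{(\log\log n)^{q-1}}\right).\tag{6}$$
For $q=\lceil\log_2n\rceil$ in the unordered model, take $\Lambda=8$. Either the condition on $\Lambda$ fails or $sD=\Omega(n)$. In both cases $s=n^{\Omega(1)}$, even for $D=\sqrt n$.

The exponent in (6) is exact. Appendix C proves this by iterating the precision sampling method of Andoni, Krauthgamer and Onak [2].

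**Theorem 3.2.** *For constants $q\ge2$, $0<p<2$ and $\epsilon>0$, one can estimate $\|X\|_p^p$ within a factor $1\pm\epsilon$ with probability $2/3$, on $\mathrm{poly}(n)$-bounded streams in either model, using $\log^qn\cdot(\log\log n)^{O(q)}$ bits. This count includes the random bits.*

## 4 Polynomial Kernels

In the *kernel model*, an update adds $\pm x^{\otimes q}$, and the point $x\in\mathbb Z^n$ arrives as two vectors whose sum is $x$. The algorithm keeps $s$ bits after each vector. Any algorithm that accepts increments to the coordinates of its current point works in this model. The next theorem is proved in Appendix D.

**Theorem 4.1.** *Let $U\ge nq$ and $0<\eta<1$. Consider a problem whose inputs are signed sums of at most $U$ tensors $x^{\otimes q}$ with $\|x\|_1\le U$. Suppose an $s$-bit algorithm solves it with error $\delta$ on $(U/\eta)^{C_1q}$-bounded streams in the kernel model, where $C_1$ is a large absolute constant. Then there is a random ternary matrix $T$ with at most $s$ rows such that the problem can be solved with error $\delta+\eta$ from*
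$$T^{\otimes q}X=\sum_t\pm(Tx_t)^{\otimes q}.$$

## 5 Conclusion

On streams of polynomial length with deletions, sketching each factor separately is essentially optimal in space for every problem. The reduction is information-theoretic: it does not provide a short description of the matrices or a fast decoder, and it says nothing about update time. It would be interesting to know whether the bound $(s+1)^q$ in the ordered model can be replaced by $\mathrm{poly}(s,q)$, perhaps for a wider class of multilinear sketches.

## References

[1] T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff, A. Zandieh. Oblivious sketching of high-degree polynomial kernels. SODA 2020.

[2] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS 2011.

[3] A. Andoni, R. Krauthgamer, I. Razenshteyn. Sketching and embedding are equivalent for norms. STOC 2015.

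[4] V. Braverman, K.-M. Chung, Z. Liu, M. Mitzenmacher, R. Ostrovsky. AMS without 4-wise independence on product domains. STACS 2010.

[5] S. Ganguly. Lower bounds on frequency estimation of data streams. CSR 2008.

[6] K. Hosseini, S. Lovett, G. Yaroslavtsev. Optimality of linear sketching under modular updates. CCC 2019.

[7] P. Indyk, A. McGregor. Declaring independence via the sketching of sketches. SODA 2008.

[8] C. Jiang, Y. Liu, H. Yu. Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams. Preprint, 2026.

[9] J. Kallaugher, E. Price. Separations and equivalences between turnstile streaming and linear sketching. STOC 2020.

[10] D. Kane, J. Nelson, D. Woodruff. On the exact space complexity of sketching and streaming small norms. SODA 2010.

[11] P. Kar, H. Karnick. Random feature maps for dot product kernels. AISTATS 2012.

[12] Y. Li, H. Nguyen, D. Woodruff. Turnstile streaming algorithms might as well be linear sketches. STOC 2014.

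[13] Y. Li, D. Woodruff, T. Yasuda. Exponentially improved dimensionality reduction for $\ell_1$: subspace embeddings and independence testing. COLT 2021.

[14] M. Meister, T. Sarlos, D. Woodruff. Tight dimensionality reduction for sketching low degree polynomial kernels. NeurIPS 2019.

[15] R. Meyer, W. Swartworth, D. Woodruff. Understanding the Kronecker matrix-vector complexity of linear algebra. arXiv:2502.08029.

[16] N. Pham, R. Pagh. Fast and scalable polynomial kernels via explicit feature maps. KDD 2013.

[17] W. Swartworth, D. Woodruff. Fast sampling based sketches for tensors. arXiv:2406.06735.

## A Additional Lemmas

The three facts below are classical. We include their short proofs.

**Lemma A.1.** *For $0<\lambda\le1/4$ there is $g\in\ell_1(\mathbb Z)$ with $\|g\|_1=O(\lambda)$ such that $1-\mathrm e(t)-\sum_jg(j)\mathrm e(jt)$ vanishes for $\|t\|_{\mathbb T}\le\lambda$ and has modulus at most $2$ everywhere.*

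*Proof.* Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. Let $g$ be the Fourier coefficients of $f(t)=(1-\mathrm e(t))\psi(t/\lambda)$ on $[-1/2,1/2]$. Then $\|f\|_2=O(\lambda^{3/2})$ and $\|f'\|_2=O(\lambda^{1/2})$. Split the sum at $|j|=1/\lambda$. Cauchy–Schwarz and Parseval give
$$\|g\|_1=O(\lambda^{-1/2}\|f\|_2+\lambda^{1/2}\|f'\|_2)=O(\lambda).\qquad∎$$

**Lemma A.2.** *If $\xi$ is uniform on $\{-h,\dots,h\}$ with $h\ge1$, then $\mathbf E[1-\cos2\pi\xi t]\ge\frac12\min(1,h^2\|t\|_{\mathbb T}^2)$.*

*Proof.* If $\|t\|_{\mathbb T}\le1/(2h)$, use (2) and $\mathbf E\xi^2\ge h^2/3$. Otherwise $|\mathbf E\cos2\pi\xi t|\le1/((2h+1)|\sin\pi t|)\le1/2$. ∎

For a smooth positive density $\mu$ on $\mathbb T^r$, let $\mathrm{Ent}(\mu)=-\int\mu\ln\mu$. By Parseval, $\sigma_\mu(\chi)=|\widehat{\sqrt\mu}(\chi)|^2$ is a probability distribution on $\mathbb Z^r$. The squared Hellinger distance between $\mu$ and its translate by $g$ is
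$$\mathcal H(\mu,g)=\tfrac12\int\big(\sqrt{\mu(y+g)}-\sqrt{\mu(y)}\big)^2dy=\mathbf E_{\chi\sim\sigma_\mu}[1-\cos2\pi\chi\cdot g].\tag{7}$$
It cannot increase when $\mu$ is convolved with another distribution. The corresponding TV distance is at most $\sqrt{2\mathcal H(\mu,g)}$.

**Lemma A.3.** *Let $w$ be a finite symmetric measure on $\mathbb T^r$ with finite support. Obtain $\mu'$ from $\mu$ by independently adding $\mathrm{Poisson}(w(g))$ copies of each $g$. Then*
$$\mathrm{Ent}(\mu')-\mathrm{Ent}(\mu)\ge4\sum_gw(g)\mathcal H(\mu',g).$$

*Proof.* Let $\mu_t$ be obtained using the rates $tw$. By symmetry of $w$,
$$\frac{d}{dt}\mathrm{Ent}(\mu_t)=\frac12\sum_gw(g)\int\big(\mu_t(y+g)-\mu_t(y)\big)\ln\frac{\mu_t(y+g)}{\mu_t(y)}\,dy .$$
Since $(a-b)\ln(a/b)\ge4(\sqrt a-\sqrt b)^2$, this is at least $4\sum_gw(g)\mathcal H(\mu_t,g)$. For $t\le1$ we have $\mathcal H(\mu_t,g)\ge\mathcal H(\mu',g)$. Integrate over $[0,1]$. ∎

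## B Proof of Theorem 3.1

We hide a random box under sparse noise of much smaller $\ell_p$ norm. A box of a given volume can have many shapes, and a factored sketch must pay for them separately. Swartworth and Woodruff [17] noted the many shapes of rectangles as an obstacle to one construction. Deriving a sketching lower bound from an inequality between averages of Hellinger distances is in the spirit of [3].

Fix $\eta=10^{-6}$, and set
$$\rho=q(4/\Lambda)^{q-1},\qquad h=\lceil\rho^{-1/(2-p)}\rceil,\qquad \Xi=4h^2k^{3q},\qquad \Delta=\lceil(q/\eta)\,\Xi^{1/q}\rceil .$$
Since $h\le2\Lambda^{q/(2-p)}$, we have $\Delta\le(qk\Lambda)^{C_p}$ for large $C_p$. The hypothesis then gives $\Delta^\Lambda\le n$, $hk^q\le N$ and $1/\rho\le N$. It also lets us assume that $n$ is large.

### B.1 An Inequality for Random Boxes

Among the vectors $\ell\in\{0,\dots,\Lambda-1\}^q$, let $\mathcal L$ consist of those with a most common coordinate sum. Then $|\mathcal L|\ge\Lambda^{q-1}/q$.

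Draw $\ell$ uniformly from $\mathcal L$, and then draw independent uniform subsets $A_i\subseteq[n]$ of size $\Delta^{\ell_i}$. The box $A=A_1\times\cdots\times A_q$ has a fixed size $V$. Given $\ell$, it contains each point with probability $\alpha=V/N$.

Call a function $\nu:[n]^q\to[0,\infty)$ *spanned* if for every mode $i$ and every $I\subseteq[n]$ there is $B\subseteq I$ with $|B|\le k$ such that
$$\nu(c,b,d)\le\sum_{b'\in B}\nu(c,b',d)+\frac1{2N}$$
for all $b\in I$, $c\in[n]^{i-1}$ and $d\in[n]^{q-i}$.

**Lemma B.1.** *If $\nu$ is spanned, then $\mathbf E_A\min\big(1,\sum_{a\in A}\nu(a)^2\big)\le\eta+\mathcal E(\nu)$, where*
$$\mathcal E(\nu)=\alpha\rho\sum_a\min(1,\nu(a)^2)+\frac{\alpha}{h^2}\sum_a\min(1,h^2\nu(a)^2).$$

*Proof.* In mode $i$, start with $I=[n]$. Take the set $B$ from the definition, enlarge it to size $\min(k,|I|)$, remove it from $I$, and repeat. Let $\pi_i(b)$ be the position of $b$ in the resulting order of removal.

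For any fixed $c,d$, each of the first $\lceil\pi_i(b)/k\rceil$ removed sets contains some $b'$ with
$$\nu(c,b',d)\ge\frac1k\Big(\nu(c,b,d)-\frac1{2N}\Big).$$
Apply this in each mode in turn. For every $a$, we obtain at least $k^{-q}\prod_i\pi_i(a_i)$ distinct points $a'$ with
$$\nu(a')\ge k^{-q}\nu(a)-\frac1{2N}.\tag{8}$$

Call $a$ *deep* if $\alpha\prod_i\pi_i(a_i)\ge\Xi$. Suppose some deep $a$ has $\nu(a)\ge1/h$. By (8), at least $\Xi/(\alpha k^q)$ points have $\nu\ge1/(2hk^q)$. The second term of $\mathcal E(\nu)$ is then at least $\Xi/(4h^2k^{3q})=1$, and we are done. Otherwise every deep point has $\nu<1/h$. The expected contribution of the deep points to $\sum_{a\in A}\nu(a)^2$ is then at most that second term.

It remains to handle the points that are not deep. Put
$$w_i(a)=(q/\eta)\,\pi_i(a_i)\,\Delta^{\ell_i}/n .$$
By a union bound over the elements of the sets $A_i$, except with probability $\eta$ every $a\in A$ has $w_i(a)>1$ for all $i$. Say that $a$ *matches* $\ell$ if $a$ is not deep and $w_i(a)>1$ for all $i$.

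If $a$ matches $\ell$, then $\prod_iw_i(a)<(q/\eta)^q\Xi\le\Delta^q$. So the integers $\lfloor\log_\Delta w_i(a)\rfloor$ are nonnegative and sum to at most $q-1$. For fixed $a$ they form a fixed translate of $\ell$. They therefore determine $\ell$, and their sum is the same for all $\ell\in\mathcal L$. Hence $a$ matches at most $\binom{2q-2}{q-1}\le4^{q-1}$ elements of $\mathcal L$.

Thus $a$ both matches $\ell$ and lies in $A$ with probability at most $\alpha\rho$. Since $\min(1,\cdot)$ is subadditive, these points contribute at most the first term of $\mathcal E(\nu)$. ∎

### B.2 The Hard Distributions

Let $J=\lfloor\log_2N\rfloor$ and $M=\gamma/(\rho D)$, where $\gamma\in(0,1)$ is a small constant depending on $p$. For $0\le j<J$, form a tensor $G_j$ by independently adding the following at every point $a$:

- $\mathrm{Poisson}(M\alpha\rho)$ terms $2^j\xi e_a$, each with a fresh $\xi$ uniform on $\{-1,0,1\}$;
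- $\mathrm{Poisson}(M\alpha/h^2)$ terms $2^j\xi e_a$, each with a fresh $\xi$ uniform on $\{-h,\dots,h\}$.

Let $Y$ have independent random signs on $A$ and zeros elsewhere. Choose $j$ uniformly, reveal it to the distinguisher, and compare
$$X_0=G_0+\cdots+G_j\qquad\text{with}\qquad X_1=X_0+2^jY .$$

Independent symmetric variables satisfy $\mathbf E|\sum\xi_l|^p\le\sum\mathbf E|\xi_l|^p$ for $p\le2$. Since $h^{p-2}\le\rho$,
$$\mathbf E\|X_0\|_p^p\le\sum_{j'\le j}2^{j'p}\,VM(\rho+h^{p-2})=O_p(\gamma\,2^{jp}V/D).$$
For small $\gamma$, we get $\|X_0\|_p^p\le2^{jp}V/(8D)$ with probability at least $0.99$. In that event
$$\|X_1\|_p^p\ge\tfrac12\,2^{jp}V-\|X_0\|_p^p\ge\tfrac38\,2^{jp}V .$$

Put $U=N^6$ and $G=\sum_{j<J}G_j$. We have $\sum_{j<J}\mathbf E\|G_j\|_1\le2N^3$. So each of $X_0$, $X_1$ and $G$ has $\ell_1$ norm at most $U$, except with probability $O(N^{-3})$.

Present $X_0$ or $X_1$ using the streams of Section 2.2. Comparing the output with $2^{jp}V/4$ distinguishes the two cases with advantage at least $0.3$. We show that this is impossible when $s\le cMJ$ for a small absolute constant $c$. The theorem then follows, because $MJ=\Omega_p\big((\Lambda/4)^{q-1}\log n/D\big)$.

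### B.3 Indistinguishability

Fix the program, and fix $z$ and $\Phi$ as in Lemma 2.2. They are independent of $j$, $Y$ and the noise. Here $N\le R=O(N\log N)$.

Let $\zeta$ be a Gaussian vector with covariance $\omega^2I_r$, reduced modulo $1$, where $\omega=R^{-2}$. Let $\mu_j$ be the density of $\zeta+\Phi(G_0+\cdots+G_j)$, and let $\mu_{-1}$ be that of $\zeta$.

**The total entropy gain is $O(s)$.** The difference $\mathrm{Ent}(\mu_{J-1})-\mathrm{Ent}(\mu_{-1})$ is the mutual information between $G$ and $\zeta+\Phi(G)$. Reveal the class of $G$ from Lemma 2.3, with one extra class for $\|G\|_1>U$. This costs $O(s)$.

Within an ordinary class, the remaining information is at most $\kappa^2/(2\omega^2)\le1$, by the formula for the divergence between shifted Gaussians. Within the extra class it is at most $R\ln(2/\omega)$, because $\mu_{-1}\le(2/\omega)^r$ and entropy on $\mathbb T^r$ is nonpositive. That class has probability $O(N^{-3})$. So the total is $O(s)$.

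For $\chi\in\mathbb Z^r$, define $\nu_{j,\chi}(a)=\|2^j\chi\cdot\Phi(e_a)\|_{\mathbb T}$. Lemmas A.2 and A.3 together with (7) give
$$\mathrm{Ent}(\mu_j)-\mathrm{Ent}(\mu_{j-1})\ge2M\,\mathbf E_{\chi\sim\sigma_{\mu_j}}\mathcal E(\nu_{j,\chi}).$$
Summing over $j$,
$$\mathbf E_j\,\mathbf E_{\chi\sim\sigma_{\mu_j}}\mathcal E(\nu_{j,\chi})=O\big(s/(MJ)\big).\tag{9}$$

**Most of the functions $\nu_{j,\chi}$ are spanned.** Comparison with the unreduced Gaussian gives $\mathcal H(\mu_j,te_l)\le t^2/(8\omega^2)$. Divide by $t^2$ and let $t\to0$ in (7). Fatou's lemma gives $\mathbf E\chi_l^2\le\omega^{-2}$ for each $l$. Hence $\|\chi\|_2\le R^3$, except with probability $1/R\le\eta$.

For such $\chi$, Lemma 2.5 gives the defining inequality of a spanned function with additive error at most $2^jR^3\cdot2N^2\kappa$. By (3), this is less than $1/(2N)$.

**The box is hidden.** Fix $A$ and write $\nu=\nu_{j,\chi}$. Averaging over the signs of $Y$ and using (2),
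$$\mathbf E\big[1-\cos2\pi\chi\cdot\Phi(2^jY)\big]=1-\prod_{a\in A}\cos2\pi\nu(a)\le20\min\Big(1,\sum_{a\in A}\nu(a)^2\Big).$$
By Lemma B.1, (7) and (9), if $c$ is small enough then
$$\mathbf E_{j,Y}\,\mathcal H\big(\mu_j,\Phi(2^jY)\big)\le20\big(2\eta+O(s/(MJ))\big)\le60\eta .$$

So for each $j$ we can couple $(X_0,\zeta)$ with $(X_1,\zeta')$, where $\zeta'$ is distributed as $\zeta$, so that $\zeta+\Phi(X_0)=\zeta'+\Phi(X_1)$ fails with average probability at most $\sqrt{120\eta}<0.011$. When equality holds,
$$\|X_0-X_1\|_\Phi\le\mathrm{dist}(\zeta,0)+\mathrm{dist}(\zeta',0),$$
and the right side has expectation at most $2\omega\sqrt R$.

Now apply Lemma 2.2(a). After including the exceptional states $z$ and the inputs of norm above $U$, the distinguishing advantage is at most
$$0.011+2\eta+O(1/R)+O(N^{-3})<0.3 .$$
This is the required contradiction. ∎

## C Proof of Theorem 3.2

We may take $\epsilon$ small and $n$ large. Constants in size bounds may depend on $p$, $q$ and $\epsilon$. Constants in $O(\epsilon)$ and $O(\epsilon^2)$ do not depend on $\epsilon$.

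**Lemma C.1.** *There is a random matrix $T$ with $O(\log n\,(\log\log n)^4\log(1/\delta))$ rows and the following property. For any fixed $v_1,\dots,v_n\in\mathbb R^d$, a monotone, positively homogeneous function of the numbers $\|\sum_aT_{ja}v_a\|_p^p$ equals $(1\pm O(\epsilon))F$ with probability $1-\delta$, where $F=\sum_a\|v_a\|_p^p$. If $d=1$, then $O(\log(1/\delta))$ rows suffice.*

*Proof.* Assume $F>0$. We describe one repetition. Let $t=\lceil2\log_2\log_2n\rceil$. Choose powers of two $L\in[n/\epsilon^2,2n/\epsilon^2]$ and $m=\Theta(t^4\log n)$, the latter with a large constant.

Use three independent $2t$-wise independent families to give each $a$ a uniform $u_a\in[L]$, a uniform bucket in $[m]$, and a sign. Add $\pm\lambda_av_a$ to the bucket of $a$, where $\lambda_a^p=(1\pm\epsilon)L/u_a$. The $\lambda_a$ can be taken to be integer multiples of one fixed constant.

Put $y_a=\lambda_a^p\|v_a\|_p^p$. For $F/(4\epsilon)\le\tau\le4F/\epsilon$, pairwise independence and the Bonferroni inequalities give
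$$\Pr[\max_ay_a\ge\tau]=(1\pm O(\epsilon))F/\tau.\tag{10}$$
Call $a$ *large* if $y_a>\beta F$, where $\beta=\epsilon/(8t^2)$. The expected number of large indices is at most $2/\beta$. So two of them share a bucket with probability at most $4/(\beta^2m)\le\epsilon^2$.

Let $w_j$ be the contribution of the other indices to bucket $j$, and let $\Sigma_j$ be the sum of their $y_a$. Khintchine's inequality in each coordinate, followed by Minkowski's inequality, gives $\mathbf E\|w_j\|_p^{pt}\le(2t)^t\,\mathbf E\Sigma_j^t$. The variable $\Sigma_j$ is a sum of $t$-wise independent terms in $[0,\beta F]$, with mean $O(F\log n/m)$. Therefore
$$\mathbf E\|w_j\|_p^{pt}\le\big(2t(\mathbf E\Sigma_j+t\beta F)\big)^t\le(\epsilon F/2)^t .$$
So $\max_j\|w_j\|_p^p\le\epsilon F$, except with probability $m2^{-t}\le\epsilon^2$.

If $d=1$, the tail bound $\Pr[y_a>\tau]\le2|v_a|^p/\tau$ gives
$$\mathbf E\sum_jw_j^2=\sum_a\mathbf E\big[y_a^{2/p}\mathbf 1_{y_a\le\beta F}\big]=O(\beta^{2/p-1}F^{2/p}).$$
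In this case constant $\beta$ and $m$ give the same two conclusions.

Outside events of probability $O(\epsilon^2)$, each bucket thus holds at most one large term, plus an error of $p$-th power norm at most $\epsilon F$. Hence (10) also holds for the largest $p$-th power norm of a bucket, when $F/(2\epsilon)\le\tau\le2F/\epsilon$.

Take $O(\epsilon^{-3}\log(1/\delta))$ independent repetitions, and return $\epsilon$ times the upper $\epsilon$-quantile of these maxima. A Chernoff bound finishes the proof. ∎

*Proof of Theorem 3.2.* Draw independent $T_1,\dots,T_q$ from Lemma C.1 with $\delta=\log^{-2q}n$, using the scalar version for $T_q$. Maintain $(T_1\otimes\cdots\otimes T_q)X$, which has $\log^{q-1}n\cdot(\log\log n)^{O(q)}$ entries.

Decode from the last mode to the first. At mode $i$, we estimate the norm of each slice of $(T_1\otimes\cdots\otimes T_{i-1}\otimes I)X$ obtained by fixing the first $i-1$ indices, using the estimates from the next level. Each such slice is independent of $T_i$. By a union bound, all applications of the lemma succeed with probability at least $2/3$. Monotonicity and homogeneity show that the errors multiply, giving a factor $(1\pm O(\epsilon))^q$. Now rescale $\epsilon$.

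Each counter takes $O(\log n)$ bits. The sketches of the current factors and the hash seeds also fit within the stated bound. ∎

## D Proof of Theorem 4.1

Let $\mathcal Y=\{y\in\mathbb Z_{\ge0}^n:\|y\|_1\le q\}$, so that $|\mathcal Y|\le(n+1)^q\le N^2$. We use Section 2.1 with a different round. It is the single update $(v+y)^{\otimes q}$, where $v\in\{0,1\}^n$ and $y\in\mathcal Y$ are uniform and independent, and $v$ arrives first.

For every input $X$, the tensor $X-W$ is a signed sum of at most $K+U$ powers of vectors with entries bounded by $U$. Take the lexicographically first such representation as the closing sequence. We may take $Q=KU^{O(q)}$. Let $\kappa=8NR/\sqrt K$, and fix $z$ and $\Phi$ as in Lemma 2.2.

As in Lemma 2.3, at least $3/4$ of the vectors $v$ have prediction error at most $\kappa/4$ for every $y\in\mathcal Y$. Among them is a set $\mathcal V$ of density greater than $2^{-s-1}$ whose members all lead to the same state. Call a difference of two members of $\mathcal V$ a *period*.

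Any $s+1$ coordinates support a nonzero period, since two members of $\mathcal V$ must agree outside them. Take a maximal set of coordinates that supports no nonzero period. As in Lemma 2.4, we obtain a ternary matrix $P$ with at most $s$ nonzero rows such that every $Pe_b-e_b$ is a period.

Let $w=v-v'$ with $v,v'\in\mathcal V$, and put $f(y)=(v+y)^{\otimes q}-(v'+y)^{\otimes q}$. Then $\|f(y)\|_\Phi\le\kappa$ on $\mathcal Y$. Since $f$ has degree at most $q$, Newton's formula gives
$$f(y)=\sum_{\beta\in\mathcal Y}\binom y\beta\,\partial^\beta f(0)\qquad\text{for all }y\in\mathbb Z^n .$$
Here the forward difference $\partial^\beta f(0)$ is an integer combination of values of $f$ on $\mathcal Y$, of total weight at most $2^q$. Each $\binom y\beta$ is an integer of absolute value at most $(\|y\|_\infty+q)^q$. Taking $y=x-v'$ yields
$$\|(x+w)^{\otimes q}-x^{\otimes q}\|_\Phi\le U^{O(q)}\kappa\qquad\text{whenever }\|x\|_\infty\le2U .$$

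If $\|x\|_1\le U$, we can pass from $x$ to $Px$ by adding at most $U$ periods, and all intermediate points stay in this range. Summing over these steps and over the terms of an input $X$ gives
$$\|X-P^{\otimes q}X\|_\Phi\le U^{O(q)}\kappa .$$

Let $T$ consist of the nonzero rows of $P$, and take $K=(U/\eta)^{O(q)}$ large enough. By Lemma 2.2(a), any two inputs with the same image under $T^{\otimes q}$ have output laws within $O(\eta)$ of each other. Decode as in Section 2.3, choosing $X'$ among the inputs of the problem, and rescale $\eta$. ∎
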